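\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Cai's Theorem on Tight Coin Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coin system is \emph{canonical} if greedy change-making is optimal
for every value, and \emph{tight} if it is optimal for every value
below the largest coin. Consider a tight non-canonical system whose
first three coins are canonical and which remains non-canonical when
its largest coin is removed. Cai proved that the greedy algorithm
then fails on a sum of two coins. We give a short, self-contained
proof that uses no smallest counterexample. In place of the
assumptions on subsystems, it needs only that the largest coin is at
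most twice the second largest. We deduce an $O(m^2)$ test of whether
a tight system with $m+1$ coins is canonical. We also give a short
proof, with a sharp bound on the counterexample, that adding larger
coins never repairs a non-canonical system of three coins.
\end{abstract}

\section{Introduction}
A vending machine that owes a customer some amount should pay it out
in few coins. Its denominations form a \emph{coin system}
$C=\langle c_1,c_2,\cdots,c_{m+1}\rangle$ of integers
$1=c_1<c_2<\cdots<c_{m+1}$, each in unlimited supply. For an integer
$x\geq0$, the Change-Making Problem is the program
\[
\min\sum_i\alpha_i\quad\text{s.t.}\quad
\sum_i\alpha_ic_i=x,\quad\alpha_i\in\mathbb{Z}_{\geq0}.
\]

A feasible solution is a \emph{representation} of $x$, its
\emph{size} is $\sum_i\alpha_i$, and $\mathrm{opt}(x)$ is the least
size. The \emph{greedy representation} always takes the largest coin
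that fits. Its size $g(x)$ satisfies $g(0)=0$ and
$g(x)=1+g(x-b)$, where $b$ is the largest coin not exceeding $x\geq1$.

Throughout, $M=c_{m+1}$ and $L=c_m$ are the two largest coins, $C'$
is the system $C$ without $M$, and $g'$ is the greedy size under
$C'$. A value below $M$ has the same representations, and the same
greedy one, under $C$ and $C'$.

\subsection{Problem Statement}
Computing $\mathrm{opt}$ is NP-hard \cite{lue}, so one would like to
know when $g$ can take its place.

\begin{definition}
A value $x$ is a counterexample of $C$ if $g(x)>\mathrm{opt}(x)$.
A system without counterexamples is canonical.
\end{definition}

\begin{definition}
$C$ is tight if $g(x)=\mathrm{opt}(x)$ for all $x<M$.
\end{definition}

For instance, the smallest counterexample of $\langle1,3,4\rangle$ is
$6=3+3$, so this system is tight and non-canonical. The system
$\langle1,3,4,7\rangle$ is not tight. Our question is which values
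must be examined to decide whether a tight system is canonical.

\subsection{Related Work}
Magazine, Nemhauser and Trotter \cite{mnt} answered this question
when $C'$ is canonical. Their result is known as the one-point
theorem.

\begin{theorem}\label{one}
Let $C'$ be canonical and $k=\lceil M/L\rceil$. Then $C$ is canonical
if and only if $g(kL)\leq k$.
\end{theorem}

Kozen and Zaks \cite{kz} showed that the smallest counterexample of a
non-canonical system is less than $L+M$. They detected
counterexamples by comparing $g(x)$ with $g(x-c)+1$ for coins $c$.
Pearson \cite{pea} gave an $O(m^3)$ test for arbitrary systems.
Adamaszek and Adamaszek \cite{aa}, and independently Cowen, Cowen and
Steinberg \cite{ccs}, proved that the first three coins of a
canonical system are canonical, and described the canonical systems
with at most five coins.

Cai \cite[Theorem 11]{cai} treated tight systems for which $C'$ is
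non-canonical. The following is the main theorem of that paper and
the basis of its quadratic algorithm.

\begin{theorem}\label{cai}
Suppose that $\langle1,c_2,c_3\rangle$ is canonical, and that $C'$
and $C$ are both tight and non-canonical. Then $C$ has a
counterexample $c_i+c_j>M$ with $1<c_i\leq c_j\leq L$.
\end{theorem}

Suzuki and Miyashiro \cite{sm} and Van Cott and Zhang \cite{vz} quote
this theorem and rely on it to classify canonical systems with six
coins. The only earlier proof we know is Cai's. It fixes the smallest
counterexample, selects three extremal coins from its optimal
representations, and refutes five cases.

\subsection{Our Contribution}
\begin{itemize}
\item We prove Theorem~\ref{cai} from the definitions, in a stronger
form. We show directly that adding a coin to a value raises $g$ by at
most one, first for small coins and then for all coins. The smallest
counterexample, the extremal choices and the five cases all
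disappear.

\item We obtain an $O(m^2)$ test for all tight systems. It includes a
case that the algorithm printed in \cite{cai} omits.

\item We replace the long induction behind \cite[Theorem 8]{cai}, on
systems whose first three coins are non-canonical, by a short
argument that gives a sharp bound.
\end{itemize}

The one-coin comparison is that of Kozen and Zaks. Two further
ingredients occur in Cai's proof: no gap between consecutive coins
exceeds $M-L$, and lowering a value by $M-L$ brings it into the range
where tightness applies. Our new step is to use the second of these
for small coins only, and to reduce all other coins to the small ones.

Section~\ref{s:tight} contains the whole proof of Theorem~\ref{cai}.
Section~\ref{s:alg} gives the algorithm, Section~\ref{s:few} treats
systems and subsystems with few coins, and Section~\ref{s:end}
concludes.

\section{Tight Coin System}\label{s:tight}
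Theorem~\ref{cai} will follow from this criterion.

\begin{theorem}\label{main}
Let $C$ be tight with $M\leq2L$. If $g(b+c)\leq2$ for all coins $b$
and $c$, then $C$ is canonical.
\end{theorem}

Call a coin $c$ \emph{safe} if, for every $y\geq0$,
\begin{equation}\label{safe}
g(y+c)\leq g(y)+1.
\end{equation}
Adding coins one at a time shows that
\begin{equation}\label{add}
g(z+r)\leq g(z)+t\quad\text{if $r$ is a sum of $t$ safe coins.}
\end{equation}
Taking $z=0$, we see that a system is canonical if all its coins are
safe.

\begin{lemma}\label{red}
If a coin $c$ is not safe, then (\ref{safe}) fails for some $y$ with
$0<y<M$. Whenever (\ref{safe}) fails, $y+c$ is a counterexample.
\end{lemma}

\begin{IEEEproof}
Since $g(z+M)=g(z)+1$ for all $z\geq0$, the difference $g(y+c)-g(y)$
has period $M$ in $y$, and it equals $1$ at $y=0$. The second claim
holds because $y+c$ has a representation of size $g(y)+1$.
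\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Put $d=M-L$, so that $d\leq L$. For each coin $c\geq d$ we have
$1+g(c-d)=g(L+c)\leq2$, so $c-d$ is zero or a coin. In particular,
$L-d$ is zero or a coin, and consecutive coins differ by at most $d$.

We show that every coin $c$ is safe. By Lemma~\ref{red} and
tightness, it suffices to check (\ref{safe}) when $0<y<M\leq y+c$.

\emph{Step 1: coins $c\leq d$.} Both $y$ and $x=y+c-d$ lie in
$[L,M)$, and $x-L=y+c-M$. Hence $g(y+c)=1+g(x-L)=g(x)$. Since
$x=(y-L)+(L-d)+c$, tightness gives
\[
g(y+c)=g(x)=\mathrm{opt}(x)\leq g(y-L)+2=g(y)+1.
\]

\emph{Step 2: all coins $c$.} Write $y=b+r$, where $b$ is the largest
coin not exceeding $y$. As $y<M$ and consecutive coins differ by at
most $d$, we have $r<d$. By Step~1, the greedy representation of $r$
consists of safe coins. So (\ref{add}) gives
\begin{equation}\label{two}
g(y+c)\leq g(b+c)+g(r)\leq2+g(r)=g(y)+1.
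\end{equation}
\end{IEEEproof}

It remains to check the hypothesis $M\leq2L$ in Cai's setting.

\begin{lemma}\label{ratio}
If $C$ is tight and $C'$ is non-canonical, then $M<2L$.
\end{lemma}

\begin{IEEEproof}
Some coin $c\leq L$ of $C'$ is not safe in $C'$. By Lemma~\ref{red}
applied to $C'$, this system has a counterexample $y+c<2L$. It is at
least $M$, since otherwise it would be a counterexample of $C$ below
$M$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{cai}]
By Lemma~\ref{ratio} and Theorem~\ref{main}, there are coins
$c_i\leq c_j$ with $g(c_i+c_j)>2$. Their sum is a counterexample, and
it exceeds $M$ because $C$ is tight and $g(M)=1$. We have $c_j\leq L$
because $g(c_i+M)=2$, and then $c_i>1$ because $1+L\leq M$.
\end{IEEEproof}

The assumption on $\langle1,c_2,c_3\rangle$ was not used.

\section{The Algorithm}\label{s:alg}
Theorem~\ref{main} handles tight systems with $M\leq2L$, and
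Theorem~\ref{one} will handle the others. For completeness, we prove
the latter by the same method.

\begin{IEEEproof}[Proof of Theorem~\ref{one}]
Necessity is clear. Suppose that $g(kL)\leq k$ and put $e=kL-M$, so
that $0\leq e<L$ and $g'(e)\leq k-1$. As $C'$ is canonical, $g'$ is
subadditive and $C$ is tight. Let $c$ be a coin with $y<M\leq y+c$,
and put $z=y+c-M<M$. Then
\[
g'(z)+k=g'(z+kL)=g'(y+c+e)\leq g'(y)+k
\]
if $c\leq L$, while $z=y$ if $c=M$. In both cases
$g(y+c)=1+g'(z)\leq1+g(y)$. By Lemma~\ref{red}, every coin is safe.
\end{IEEEproof}

\begin{algorithm}[h]
\caption{TestTight}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a tight system $\langle c_1,\cdots,c_{m+1}\rangle$, $m\geq1$
\IF{$M>2L$}
  \STATE $k\leftarrow\lceil M/L\rceil$
  \RETURN canonical if $g(kL)\leq k$, else non-canonical
\ENDIF
\FORALL{$1\leq i\leq j\leq m$}
  \IF{$c_i+c_j-M$ is positive and is not a coin}
    \RETURN non-canonical
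  \ENDIF
\ENDFOR
\RETURN canonical
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{time}
Algorithm~\ref{alg} decides whether a tight system is canonical,
using $O(m^2)$ arithmetic operations and comparisons.
\end{theorem}

\begin{IEEEproof}
If $M>2L$, then $C'$ is canonical by Lemma~\ref{ratio}, so
Theorem~\ref{one} applies. One value of $g$ costs $O(m)$ divisions
with remainder.

Let $M\leq2L$. A sum of two coins has greedy size at most $2$ if it
is at most $M$ or if one summand is $M$. Any other sum $c_i+c_j$ has
greedy size at most $2$ exactly when $c_i+c_j-M$ is a coin. So the
answer is correct by Theorem~\ref{main}. For fixed $i$, the numbers
$c_i+c_j-M$ increase with $j$, and one merge with the sorted list of
coins tests them all in $O(m)$ steps.
\end{IEEEproof}

The first branch is needed. The system
$\langle1,2,4,8,16,33\rangle$ is tight, and no sum of two coins is a
counterexample. Yet $48=3\cdot16$ has greedy size $5$. Thus $2L$
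cannot be replaced by $2L+1$ in Theorem~\ref{main}. The algorithm
printed in \cite{cai} has no such branch and accepts this system.
Theorem~\ref{cai} is not affected, since here $C'$ is canonical.

Our proof also gives the description of the smallest counterexample
in \cite[Lemma 3]{cai}, under weaker assumptions.

\begin{corollary}
Let $C$ be tight and non-canonical with $M\leq2L$. If $g(L+c)\leq2$
for every coin $c$, then the smallest counterexample is a sum of two
coins.
\end{corollary}

\begin{IEEEproof}
Let $x$ be the smallest counterexample, $c$ a coin of an optimal
representation of $x$, and $y=x-c>0$. Then
$g(y)=\mathrm{opt}(x)-1$, so (\ref{safe}) fails. Also $y<M$, since
otherwise periodicity would make $x-M$ a counterexample. Up to and
including the first inequality of (\ref{two}), the proof of
Theorem~\ref{main} uses only sums containing $L$. So the second
inequality must fail. Hence $b+c\leq x$ is a counterexample, and
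$x=b+c$.
\end{IEEEproof}

\section{Coin System with Few Types of Coins}\label{s:few}
The next theorem was proved in \cite[Theorem 8]{cai} with the bound
$x<M+c_3$, and in \cite{aa,ccs} in its qualitative form. The device
of looking at a short gap followed by a long one comes from
\cite{aa}.

\begin{theorem}\label{three}
If $C$ has at least four coins and $\langle1,c_2,c_3\rangle$ is
non-canonical, then $C$ has a counterexample $x\leq M+c_3-2$.
\end{theorem}

\begin{IEEEproof}
Suppose not. Write $a=c_2$, $b=c_3$, $k=\lceil b/a\rceil$ and
$ka=b+e$, where $0\leq e<a$. The system $\langle1,a\rangle$ is
canonical, so Theorem~\ref{one} gives $1+e>k\geq2$. Thus $e\geq2$,
which implies $a\geq3$ and $b\notin\{2a-1,2a\}$. Moreover,
$c_4\leq ka\leq a+b-1$, since otherwise $ka$ would be a
counterexample of $C$ within the stated bound.

Let $v$ be the smallest coin such that the open interval $(v,v+b-1)$
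contains no coin. It exists because $M$ qualifies, and $v\neq1$
because $1<a<b$. Let $v-d$ be the preceding coin, so that
$1\leq d\leq b-2$. For every coin $c$,
\begin{equation}\label{shift}
0<c-d<b-1\quad\Longrightarrow\quad c-d\in\{1,a\}.
\end{equation}
Indeed, the sum of two coins $(v-d)+c$ is then at most $M+b-2$, so its
greedy size is at most $2$. Its first greedy coin is $v$, so $c-d$ is
a coin, and this coin is below $b$.

Taking $c=a$ in (\ref{shift}) shows that $d\geq a-1\geq2$. Taking
$c=b$ then gives $b-d=a$. Since $b\notin\{2a-1,2a\}$, it follows that
$d>a$. But now $a<c_4-d<b-1$, which contradicts (\ref{shift}).
\end{IEEEproof}

The bound is attained by $\langle1,3,4,6\rangle$, whose smallest
counterexample is $8$.

By Theorems~\ref{one} and~\ref{three}, a system with four coins is
canonical exactly when $C'$ is canonical and $g(kL)\leq k$ for
$k=\lceil M/L\rceil$. With five coins there is one exceptional family
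\cite{aa,ccs,cai}. The necessity argument below is essentially that
of \cite{aa}.

\begin{theorem}\label{five}
Let $C$ have five coins. Then $C$ is canonical and $C'$ is
non-canonical if and only if $C=\langle1,2,b,b+1,2b\rangle$ with
$b>3$.
\end{theorem}

\begin{IEEEproof}
($\Rightarrow$) Write $C=\langle1,a,b,L,M\rangle$, $d=M-L$ and
$k=\lceil L/b\rceil$. By Theorems~\ref{three} and~\ref{one},
$g'(kb)>k$. Hence $M\leq kb<L+b$, so $d<b$. From $g(L+b)\leq2$ and
$g(2L)\leq2$ we see that $b-d$ and $L-d$ are coins. Thus $L-d\leq b$,
so $L<2b$ and $k=2$. If $L-d=b$, then $2b=L+(b-d)$ contradicts
$g'(2b)>2$. Therefore $b-d=1$ and $L-d=a$. Now $M=a+2b-2\leq2b$
forces $a=2$, $L=b+1$ and $M=2b$. Finally, $g'(2b)=1+g'(b-1)>2$
requires $b>3$.

($\Leftarrow$) The last formula shows that $C'$ is non-canonical. A
representation of $x<2b$ uses at most one coin $c\in\{b,b+1\}$. Its
size is at least $1+\lceil(x-c)/2\rceil$ if it uses $c$, and at least
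$\lceil x/2\rceil$ if it uses neither. The greedy representation
attains the least of the applicable bounds, so $C$ is tight. The only
sums of two coins of $C'$ above $M$ are $M+1$ and $M+2$. Hence $C$ is
canonical by Theorem~\ref{main}.
\end{IEEEproof}

\section{Conclusion}\label{s:end}
For a tight system with $M\leq2L$, checking the sums of two coins is
enough. Tightness makes the coins up to $M-L$ safe, and these make
every other coin safe. This proves Cai's theorem and, with the
one-point theorem, gives a quadratic test for tight systems. The test
assumes tightness and does not verify it, so it does not improve
Pearson's bound for arbitrary systems. We leave open whether safe
coins can be used to do so.

\end{document}
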